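\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{mechanism}{Mechanism}{\bfseries}{\itshape}
\newcommand{\x}{\mathbf{x}}
\begin{document}

\title{Optimal Deterministic Mechanisms for Desirable Facility Location Games
with Multi-Location Agents and Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Deterministic Mechanisms for Facility Location with Satisfaction}
\institute{}
\maketitle

\begin{abstract}
We study the location of one desirable facility in $[0,1]$ when every agent holds
several private locations and her satisfaction is measured on the scale between
her worst and best outcomes. For maximizing the social satisfaction, Wang, Fang
and Liu obtained approximation ratios of $2$ for the sum-variant satisfaction and
$\frac54$ for the max-variant satisfaction. We give group strategy-proof
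mechanisms with ratios $\frac43$ and $\frac52-\sqrt2\approx1.086$, respectively.
Both are optimal among deterministic strategy-proof mechanisms, in the worst case
over the numbers of agents and locations. For the sum-variant satisfaction with
at most $K$ locations per agent, we characterize the optimal deterministic ratio
for every $K$. It equals $\frac43-\frac2{3k}$ for $K\ge5$, where $k$ is the
largest odd integer not exceeding $K$. For maximizing the minimum satisfaction,
the optimal deterministic ratios are $\frac{2k+2}{k+2}$ for the sum-variant and
$\frac43$ for the max-variant. Finally, for the sum-variant social satisfaction
with unrestricted numbers of locations, no lottery over deterministic
strategy-proof mechanisms beats $\frac43$, whereas a mechanism that is
strategy-proof in expectation achieves $1.332$.

\keywords{Facility location games \and Mechanism design \and Satisfaction \and
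Strategy-proof \and Approximation ratio.}
\end{abstract}

\section{Introduction}
A planner who builds a public facility would like it to be convenient for its
users. She often learns their locations only from their own reports, and a user
may lie to pull the facility in her direction. Without payments, the planner must
give up some social value to make truthful reporting a dominant strategy. The
basic question is how much.

In this paper, we answer this question for deterministic mechanisms in the
desirable facility location games of Wang, Fang and Liu~\cite{WFL}. An agent has
several locations, such as a home and a workplace, and her satisfaction ranges
from $0$ at her worst site to $1$ at her best. This normalization gives the agents
different weights. An agent whose satisfaction barely changes near the facility
has the same vote as one whose satisfaction changes quickly. A simple majority
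therefore need not indicate the better direction. Our mechanisms let the required
majority depend on the position of the facility, and we determine the best such
dependence.

\subsection{Related Work}
Procaccia and Tennenholtz~\cite{PT} initiated approximate mechanism design without
money for facility location. We review three lines of work that are relevant here.

\subsubsection{Facility Location Games with Single-Location Agents.}
Moulin~\cite{Mou} characterized strategy-proof rules for single-peaked preferences
through medians with fixed phantom points, and Berga~\cite{Ber} studied
preferences with a plateau. Our deterministic mechanisms are rules of this kind.
The rule with equally spaced phantoms is known as the linear median or uniform
phantom mechanism~\cite{CPS,FPPV,JLPV}. Aziz et al.~\cite{ALLW} analyzed its
fairness, and its welfare when utility is one minus distance. The rule with all
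phantoms at $\frac12$ appears in~\cite{ALLW,Wal}. In general voting problems, Feige
and Tennenholtz~\cite{FT} and Filos-Ratsikas and Miltersen~\cite{FM} used
lotteries to elicit the intensity of preferences. Our randomized mechanism
borrows this idea.

\subsubsection{Facility Location Games with Multi-Location Agents.}
Agents with several locations, and the two distance functions used below, were
introduced in~\cite{PT}. Lu et al.~\cite{LWZ} proved a lower bound for randomized
mechanisms in that model, and Mei et al.~\cite{MYZ} considered an obnoxious
facility. These works do not normalize the agents' objectives.

\subsubsection{Facility Location Games with Satisfaction.}
Mei et al.~\cite{MLYZ} introduced satisfaction, under the name happiness factor,
for single-location agents. For a desirable facility they gave a
$\frac54$-approximation for the social satisfaction. Their deterministic lower
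bounds, as quoted in~\cite{WFL}, are $1.086$ for the social satisfaction and
$\frac43$ for the minimum satisfaction. Wang et al.~\cite{WFL} extended the model
to multi-location agents and proved the upper bounds in Table~\ref{tab}. They
asked for the remaining gaps to be closed.

\subsection{Our Results}
We close all four gaps for deterministic mechanisms in desirable facility location
games. Table~\ref{tab} summarizes the results, where UB and LB stand for upper and
lower bound. Each ratio in the last column is achieved by a group strategy-proof
mechanism, and no deterministic strategy-proof mechanism does better.

\begin{table}
\caption{Deterministic ratios for desirable facility location games, in the worst
case over the numbers of agents and locations.}\label{tab}
\centering
\begin{tabular}{|l|l|c|c|l|}
\hline
\textbf{Individual} & \textbf{Social} & \textbf{UB}~\cite{WFL} &
\textbf{LB}~\cite{MLYZ} & \textbf{Optimal ratio}\\
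\hline
Sum-variant & Social satisfaction & $2$ & $1.086$ & $4/3$ (Theorem~\ref{t:main})\\
 & Minimum satisfaction & $2$ & $4/3$ & $2$ (Theorem~\ref{t:min})\\
\hline
Max-variant & Social satisfaction & $5/4$ & $1.086$ & $5/2-\sqrt2$ (Theorem~\ref{t:max})\\
 & Minimum satisfaction & $2$ & $4/3$ & $4/3$ (Theorem~\ref{t:maxmin})\\
\hline
\end{tabular}
\end{table}

In Section~3.1, we treat the sum-variant satisfaction. Besides the bounds in the
table, we find the best ratio when every agent has at most $K$ locations. For the
social satisfaction, an explicit inequality determines this ratio for every $K$,
and we solve it in closed form except for $K\in\{3,4\}$ (Theorem~\ref{t:values}).

In Section~3.2, we treat the max-variant satisfaction. The value
$\frac52-\sqrt2=1.0857\ldots$ agrees with the lower bound of Mei et al.\ to the
three quoted decimals. Our contribution here is the matching mechanism, which also
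improves their ratio of $\frac54$ for single-location agents.

In Section~3.3, we show that strategy-proofness in expectation allows a ratio
strictly below $\frac43$ for the sum-variant social satisfaction. We do not
determine the optimal randomized ratio.

\section{Preliminaries}
We use the model of~\cite{WFL}. The agents form a set $N=\{1,\dots,n\}$. Agent $i$
has private locations $\x_i=(x_{i1},\dots,x_{i\omega_i})$ in $I=[0,1]$, listed in
nondecreasing order. The numbers $\omega_i$ are public, and
$\x=(\x_1,\dots,\x_n)$ is the location profile. When all $\omega_i$ are bounded by
$K$, we write $k$ for the largest odd integer with $k\le K$.

\subsubsection{Individual Objectives.}
The distance $d_i(y)$ of agent $i$ from a facility at $y$ is $\sum_j|y-x_{ij}|$ in
the sum-variant and $\max_j|y-x_{ij}|$ in the max-variant. Her satisfaction is
\[
s_i(y)=\frac{\max_{t\in I}d_i(t)-d_i(y)}{\max_{t\in I}d_i(t)-\min_{t\in I}d_i(t)}.
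\]
If $d_i$ is constant, we set $s_i\equiv1$. This happens only in the sum-variant,
when half of her locations are $0$ and half are $1$.

Let $c_i=(x_{i1}+x_{i\omega_i})/2$. In the max-variant, $d_i(y)$ is $|y-c_i|$ plus
a constant, which gives the following.

\begin{proposition}[\cite{WFL}]\label{p:mid}
The max-variant satisfaction is $s_i(y)=1-|y-c_i|/\max\{c_i,1-c_i\}$, that is, the
satisfaction of an agent with the single location $c_i$.
\end{proposition}

For the sum-variant, let $a_i=x_{i,\lceil\omega_i/2\rceil}$ and
$b_i=x_{i,\lfloor\omega_i/2\rfloor+1}$ be the left and right medians of agent $i$.

\begin{proposition}\label{p:shape}
The sum-variant satisfaction $s_i$ is concave and piecewise linear, and it equals
$1$ exactly on $[a_i,b_i]$. Moreover:
\begin{enumerate}
\item[(i)] $s_i(y)\ge\frac yz s_i(z)$ for $0\le y<z\le1$.
\item[(ii)] If $s_i$ is not constant, then $\min\{s_i(0),s_i(1)\}=0$. If also
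$\omega_i\le K$, there is $\lambda_i>0$ such that all nonzero slopes of $s_i$ have
absolute value in $[\lambda_i,k\lambda_i]$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $d_i$ is convex, is minimized exactly on $[a_i,b_i]$, and is maximized
at an endpoint of $I$. Part (i) follows from concavity and $s_i(0)\ge0$. The slopes
of $d_i$ are integers in $[-\omega_i,\omega_i]$ with the parity of $\omega_i$. For
odd $\omega_i$, their absolute values lie in $[1,k]$. For even $\omega_i$, the
nonzero absolute values lie in $[2,\omega_i]$, and $\omega_i/2\le\omega_i-1\le k$.
\qed
\end{proof}

Our lower bounds use two kinds of agents with $k$ locations. Let
$\langle p,q\rangle$ consist of $\frac{k+1}2$ locations at $p$ and $\frac{k-1}2$
locations at $q$, and put $D(z)=z+k(1-z)$. The satisfaction of $\langle0,z\rangle$
is strictly decreasing on $I$, and
\begin{equation}\label{e:type0}
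s(t)=1-t/D(z)\qquad(t\le z).
\end{equation}
The satisfaction of $\langle p,1\rangle$ has the unique peak $p$. With
$M=\max\{kp,1-p\}$, it is
\begin{equation}\label{e:type1}
s(t)=1-k(p-t)/M\quad(t\le p),\qquad s(t)=1-(t-p)/M\quad(t\ge p).
\end{equation}

\subsubsection{Social Objectives.}
The social satisfaction is $SS(y)=\sum_is_i(y)$, and the minimum satisfaction is
$MS(y)=\min_is_i(y)$. For each $n$ and $(\omega_1,\dots,\omega_n)$, a deterministic
mechanism maps reported profiles to points of $I$. A randomized mechanism maps them
to distributions on $I$, and $s_i$ and $SS$ are then taken in expectation.

A mechanism is \emph{strategy-proof} if no agent can strictly gain by changing her
own report. It is \emph{group strategy-proof} if no joint misreport makes all
members of a nonempty coalition strictly gain. Its \emph{approximation ratio} is
the supremum of the optimal objective value divided by the value it obtains. The
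supremum ranges over all $n$, all permitted $\omega_i$ and all profiles.

\begin{lemma}\label{l:inv}
Suppose a deterministic strategy-proof mechanism outputs $y$, and the locations of
one agent are replaced. The output remains $y$ in each of the following cases.
\begin{enumerate}
\item[(a)] The new satisfaction has the unique peak $y$.
\item[(b)] The old and new satisfactions are both strictly decreasing on $I$.
\item[(c)] The old satisfaction is strictly increasing on $I$, and the new one is
strictly increasing on $[0,y]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the new output be $y'\ne y$. The new agent gains by reporting the old locations
in case (a), in case (b) if $y'>y$, and in case (c) if $y'<y$. In the remaining
cases, the old agent gains by reporting the new locations. \qed
\end{proof}

\section{Desirable Facility Location Games}
We first consider deterministic mechanisms for the two individual objectives, and
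then discuss randomization.\footnote{Proofs not given in this section are in the
appendix.}

\subsection{Sum-Variant Satisfaction}
We begin with the social satisfaction and no restriction on the numbers of
locations. We apply the uniform phantom rule to the agents' left medians.

\begin{mechanism}\label{m:up}
Given a profile $\x$, output the median of the $2n+1$ numbers
$a_1,\dots,a_n,0,\frac1n,\frac2n,\dots,1$.
\end{mechanism}

\begin{theorem}\label{t:main}
For the sum-variant social satisfaction, Mechanism~\ref{m:up} is group
strategy-proof and has approximation ratio $\frac43$. When the numbers of
locations are unrestricted, no deterministic strategy-proof mechanism has a
smaller ratio.
\end{theorem}
\begin{proof}
Let $y$ be the output. If all members of a coalition gain from a move to the
right, they all have $a_i>y$. At least $n+1$ of the numbers are at most $y$, and
the coalition controls none of them. Hence the output cannot move to the right.
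Moves to the left are symmetric, so the mechanism is group strategy-proof.

Next we bound the ratio. At most $n$ of the numbers exceed $y$, and
$n-\lfloor ny\rfloor$ phantoms do. Hence at most $ny$ agents have $a_i>y$.
Likewise, at most $n(1-y)$ agents have $a_i<y$. We use only these counts and
$s_i(a_i)=1$, so by reflection we may assume that an optimal location $z\neq y$
satisfies $z>y$. Put $u=y/z$ and $W=SS/n$.

Every agent has $s_i(y)\ge us_i(z)$. If $a_i\le y$, convexity of $1-s_i$ gives more:
\[
1-s_i(y)\le\frac{y-a_i}{z-a_i}\,(1-s_i(z))\le u\,(1-s_i(z)),
\]
that is, $s_i(y)\ge us_i(z)+1-u$. Averaging over the agents, we obtain
\begin{equation}\label{e:up}
W(y)\ge uW(z)+(1-u)(1-y).
\end{equation}
Since $y\le u$ and $W(z)\le1$, we have $W(y)\ge(u+(1-u)^2)W(z)\ge\frac34W(z)$.

For the lower bound, take any deterministic strategy-proof mechanism and two agents
with $k$ locations each, $k$ odd. All locations of the first are $0$, and all
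locations of the second are $1$. By reflection, assume that the output is
$y\le\frac12$. Replace the first agent by $\langle0,z\rangle$ with $z=1-1/\sqrt k$.
By Lemma~\ref{l:inv}(b) the output is still $y$, and $SS(y)\le1+y\le\frac32$. As
$D(z)\ge\sqrt k$, Eq.~\eqref{e:type0} gives $SS(z)\ge2-2/\sqrt k$. Letting
$k\to\infty$ proves the bound. \qed
\end{proof}

The lower bound uses agents with many locations. We now assume $\omega_i\le K$ for
all $i$ and look for the best mechanism for each $K$.

Fix a target ratio $\alpha>1$ and put $\beta=\alpha-1$. Call $z$ \emph{admissible
for} $y$ if $\alpha y<z\le1$; when $K=1$, we also require $z\ge\frac12$. For such
$z$, define
\[
T_1(y,z)=\frac{z}{z-\alpha y}\Big(\beta+\frac{z-y}{ky}\Big),\qquad
T_2(y,z)=\frac{z}{z-\alpha y}\Big(\beta+\frac{z-\alpha y}{D(z)}\Big),
\]
with $T_1(0,z)=\infty$. Note that $T_j\ge\beta$, and that $T_2\le T_1$ if $k=1$. Let
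\[
\theta(y)=\sup\{1/T_j(y,z):\ j\in\{1,2\},\ z\text{ admissible for }y\},
\]
with $\theta(y)=0$ if no $z$ is admissible. Given a profile, let
\[
r(y)=|\{i:a_i>y\}|,\qquad \ell(y)=|\{i:b_i\le y\}|.
\]
These count the agents who gain and who lose from a small move to the right of
$y$. Part (ii) of the next lemma says that $\theta(y)$ agents of the second kind
are enough to offset one agent of the first kind.

\begin{lemma}\label{l:key}
(i) The function $\theta$ is nonincreasing and right-continuous.
(ii) If $\theta(y)r(y)\le\ell(y)$, then $SS(z)\le\alpha SS(y)$ for all $z\in[y,1]$.
\end{lemma}

The function $\theta r-\ell$ is therefore nonincreasing and right-continuous, and
it is at most $0$ at $y=1$. So the following mechanism is well defined.

\begin{mechanism}\label{m:th}
Given a profile $\x$, output the least $y\in I$ such that
$\theta(y)r(y)\le\ell(y)$.
\end{mechanism}

Its performance is governed by the condition
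\begin{equation}\label{e:C}
\theta(y)\,\theta(1-y)\le1\qquad\text{for all }y\in I.
\end{equation}

\begin{theorem}\label{t:upper}
For the sum-variant satisfaction with at most $K$ locations per agent,
Mechanism~\ref{m:th} is group strategy-proof. If \eqref{e:C} holds, its
approximation ratio for the social satisfaction is at most $\alpha$.
\end{theorem}
\begin{proof}
Let $y$ be the output, and suppose that a coalition moves it to $y'$ with a strict
gain for every member. If $y'>y$, all members have $a_i>y$. They are counted in
$r(y)$ and not in $\ell(y)$, so their misreports cannot raise $r(y)$ or lower
$\ell(y)$. The inequality still holds at $y$, contradicting $y'>y$.

If $y'<y$, all members have $b_i<y$. Choose $t\in[y',y)$ with $b_i\le t$ for all
members. Under truthful reports the inequality fails at $t$. The misreports cannot
lower $r(t)$ or raise $\ell(t)$, so it still fails at $t$, and hence at $y'$. This
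is again a contradiction.

We turn to the ratio. Lemma~\ref{l:key}(ii) covers all $z\ge y$. Suppose $y>0$, and
let $r^-=|\{i:a_i\ge y\}|$ and $\ell^-=|\{i:b_i<y\}|$. For $t<y$ close to $y$, we
have $r(t)=r^-$ and $\ell(t)=\ell^-$, so $\ell^-<\theta(t)r^-$. By \eqref{e:C},
$\theta(1-t)\ell^-\le r^-$. Letting $t\uparrow y$ and using right-continuity gives
\[
\theta(1-y)\,\ell^-\le r^-.
\]
This is the hypothesis of Lemma~\ref{l:key}(ii) at the point $1-y$ for the
reflected profile. Hence $SS(z)\le\alpha SS(y)$ for all $z\le y$ as well. \qed
\end{proof}

Condition \eqref{e:C} is also necessary, even for mechanisms that use all the
reported locations.

\begin{theorem}\label{t:lower}
Let $\alpha>1$, and assume $\alpha\ge\frac87$ if $K\ge3$. If \eqref{e:C} fails, then
for the sum-variant social satisfaction with at most $K$ locations per agent, every
deterministic strategy-proof mechanism has approximation ratio greater than
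$\alpha$.
\end{theorem}

Solving \eqref{e:C} now gives the optimal ratios.

\begin{theorem}\label{t:values}
Let $\rho_K$ be the best approximation ratio of a deterministic strategy-proof
mechanism for the sum-variant social satisfaction with at most $K$ locations per
agent. Mechanism~\ref{m:th} with $\alpha=\rho_K$ attains it, and
\[
\rho_1=\frac52-\sqrt2,\qquad \rho_2=\frac{5\sqrt5-9}2\approx1.090,\qquad
\rho_K=\frac43-\frac2{3k}\quad(K\ge5).
\]
Moreover, $\rho_3=\rho_4$ is the least $\alpha\ge\frac87$ for which \eqref{e:C}
holds with $k=3$, and it lies in $(\frac87,\frac65]$.
\end{theorem}

For the minimum satisfaction, Wang et al.~\cite{WFL} always output $\frac12$. We
adapt the rule with all phantoms at $\frac12$ to agents whose optimal locations
form an interval.

\begin{mechanism}\label{m:min}
Given a profile $\x$, output the median of $\max_ia_i$, $\min_ib_i$ and $\frac12$.
\end{mechanism}

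\begin{theorem}\label{t:min}
For the sum-variant minimum satisfaction with at most $K$ locations per agent,
Mechanism~\ref{m:min} is group strategy-proof and has approximation ratio
$\frac{2k+2}{k+2}$. No deterministic strategy-proof mechanism has a smaller ratio.
In particular, the optimal deterministic ratio is $2$ when the numbers of locations
are unrestricted.
\end{theorem}

\subsection{Max-Variant Satisfaction}
By Proposition~\ref{p:mid}, this is the case $K=1$ applied to the midpoints, and
$\theta$ has a simple form. Let $\alpha=\frac52-\sqrt2$ and $\beta=\frac32-\sqrt2$.
As a function of $z>\alpha y$, the expression
$T_2(y,z)=z+\beta z/(z-\alpha y)$ is convex, and it is nondecreasing exactly from
$z=\alpha y+\sqrt{\alpha\beta y}$ onwards. Let $z_y$ be the median of $\frac12$,
$\alpha y+\sqrt{\alpha\beta y}$ and $1$. Then
\begin{equation}\label{e:theta1}
\theta(y)=\frac{z_y-\alpha y}{z_y(z_y-\alpha y+\beta)}\quad\text{if }\alpha y<1,
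\qquad\theta(y)=0\quad\text{otherwise}.
\end{equation}

\begin{mechanism}\label{m:max}
Given a profile $\x$, output the least $y\in I$ such that
$\theta(y)\,|\{i:c_i>y\}|\le|\{i:c_i\le y\}|$, with $\theta$ as in
\eqref{e:theta1}.
\end{mechanism}

\begin{theorem}\label{t:max}
For the max-variant social satisfaction, Mechanism~\ref{m:max} is group
strategy-proof and has approximation ratio $\frac52-\sqrt2$. No deterministic
strategy-proof mechanism has a smaller ratio.
\end{theorem}
\begin{proof}
A misreport of locations acts as a misreport of the midpoint. So
Proposition~\ref{p:mid} and Theorems~\ref{t:upper} and~\ref{t:values} with $K=1$
give the first statement. For the lower bound, restrict a mechanism to profiles in
which the locations of each agent coincide, and apply Theorem~\ref{t:values}. \qed
\end{proof}

The same reduction applied to Theorem~\ref{t:min} gives the last row of
Table~\ref{tab}. Here the rule is known~\cite{ALLW,Wal} and the lower bound is
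from~\cite{MLYZ}; we record the statement for completeness.

\begin{theorem}\label{t:maxmin}
For the max-variant minimum satisfaction, the median of $\max_ic_i$, $\min_ic_i$ and
$\frac12$ is a group strategy-proof mechanism with approximation ratio $\frac43$. No
deterministic strategy-proof mechanism has a smaller ratio.
\end{theorem}

\subsection{Discussions}
We ask whether randomization can improve Theorem~\ref{t:main}. A mechanism is
\emph{universally strategy-proof} if it is a lottery, independent of the reports,
over deterministic strategy-proof mechanisms.

\begin{theorem}\label{t:univ}
For the sum-variant social satisfaction with unrestricted numbers of locations,
every universally strategy-proof mechanism has approximation ratio at least
$\frac43$.
\end{theorem}
\begin{proof}
Use the two profiles in the proof of Theorem~\ref{t:main}, reflected if necessary so
that the expected output on the first is at most $\frac12$. By
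Lemma~\ref{l:inv}(b), every mechanism in the lottery has the same output on both
profiles. So the expected social satisfaction on the second is at most $\frac32$,
while the optimum tends to $2$. \qed
\end{proof}

In these profiles, one agent prefers the left only slightly. A mechanism can detect
this by attaching a risk to the outcome she prefers. Let $P_R$ be the lottery that
gives $\frac{19}{20}$ with probability $\frac45$, and each of $0$ and $1$ with
probability $\frac1{10}$. The \emph{right vote} outputs $P_R$ if at least $n/3$
agents strictly prefer $P_R$ to the point $\frac1{20}$, according to their reports.
Otherwise it outputs $\frac1{20}$. The \emph{left vote} is its mirror image, between
the reflected lottery $P_L$ and the point $\frac{19}{20}$.

\begin{mechanism}\label{m:rand}
Given a profile $\x$, run Mechanism~\ref{m:up} with probability $\frac{124}{125}$,
and each of the two votes with probability $\frac1{250}$.
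\end{mechanism}

\begin{theorem}\label{t:rand}
For the sum-variant social satisfaction and any numbers of locations,
Mechanism~\ref{m:rand} is strategy-proof in expectation and has approximation ratio
less than $1.332$.
\end{theorem}

The gain is small, and we have not optimized the constants. It shows that $\frac43$
is not a lower bound for general randomized mechanisms.

\section{Conclusions and Future Work}
We determined the optimal deterministic approximation ratios of desirable facility
location games with multi-location agents, for both kinds of satisfaction and both
social objectives. We also described how the ratios depend on the number of
locations per agent.

The optimal ratios under strategy-proofness in expectation remain open, and so do
the randomized gaps for an obnoxious facility in~\cite{WFL}. It would also be
useful to have a simple expression for $\rho_3$, and an analogue of
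condition~\eqref{e:C} for trees or for several facilities.

\begin{thebibliography}{99}
\bibitem{ALLW} Aziz, H., Lam, A., Lee, B.E., Walsh, T.: Strategyproof and
proportionally fair facility location. arXiv:2111.01566 (2021)
\bibitem{Ber} Berga, D.: Strategy-proofness and single-plateaued preferences.
Mathematical Social Sciences \textbf{35}, 105--120 (1998)
\bibitem{CPS} Caragiannis, I., Procaccia, A.D., Shah, N.: Truthful univariate
estimators. In: ICML (2016)
\bibitem{FT} Feige, U., Tennenholtz, M.: Responsive lotteries. In: SAGT (2010)
\bibitem{FM} Filos-Ratsikas, A., Miltersen, P.B.: Truthful approximations to range
voting. In: WINE (2014)
\bibitem{FPPV} Freeman, R., Pennock, D.M., Peters, D., Wortman Vaughan, J.: Truthful
aggregation of budget proposals. Journal of Economic Theory \textbf{193} (2021)
\bibitem{JLPV} Jennings, A., Laraki, R., Puppe, C., Varloot, E.: New
characterizations of strategy-proofness under single-peakedness. arXiv:2102.11686
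(2021)
\bibitem{LWZ} Lu, P., Wang, Y., Zhou, Y.: Tighter bounds for facility games. In:
WINE (2009)
\bibitem{MLYZ} Mei, L., Li, M., Ye, D., Zhang, G.: Facility location games with
distinct desires. Discrete Applied Mathematics \textbf{264}, 148--160 (2019)
\bibitem{MYZ} Mei, L., Ye, D., Zhang, Y.: Approximation strategy-proof mechanisms
for obnoxious facility location on a line. Journal of Combinatorial Optimization
\textbf{36}, 549--571 (2018)
\bibitem{Mou} Moulin, H.: On strategy-proofness and single peakedness. Public Choice
\textbf{35}, 437--455 (1980)
\bibitem{PT} Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without
money. In: EC, pp. 177--186 (2009)
\bibitem{Wal} Walsh, T.: Equitable mechanism design for facility location.
arXiv:2506.10460 (2025)
\bibitem{WFL} Wang, H., Fang, Q., Liu, W.: Facility location games for
multi-location agents with satisfaction. arXiv:2512.22873 (2025)
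\end{thebibliography}

\appendix
\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{l:key}.}
\begin{proof}
(i) Let $y'<y$, and let $z$ be admissible for $y$. Then $z$ is admissible for $y'$,
and $T_2(y',z)\le T_2(y,z)$. This proves monotonicity when $k=1$. For $k\ge3$, note
that $T_1(y,z)$ depends only on $y/z$. So $T_1(y',zy'/y)=T_1(y,z)$ if $y'>0$. Also
$\theta(0)=1/\beta\ge\theta(y)$, because $T_2(0,z)\to\beta$ as $z\to0$. Hence
$\theta$ is nonincreasing.

An admissible $z$ remains admissible when $y$ increases slightly, and $1/T_j(y,z)$
is continuous in $y$. Thus $\liminf_{y'\downarrow y}\theta(y')\ge\theta(y)$, which
with monotonicity gives right-continuity.

(ii) Put $g_i=s_i(z)-\alpha s_i(y)$. We must show $\sum_ig_i\le0$. If $z\le\alpha y$,
this follows from Proposition~\ref{p:shape}(i). So let $z>\alpha y$, and put
$B=1-\alpha y/z$ and $T=\min_jT_j(y,z)$, using the same formulas even if $z$ is not
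admissible. There are three kinds of agents.

If $a_i\le y<b_i$, then $s_i(y)=1$ and $g_i\le0$. If $a_i>y$, then
$g_i\le Bs_i(z)\le B$ by Proposition~\ref{p:shape}(i). If $b_i\le y$, we claim that
\begin{equation}\label{e:left}
-g_i\ge BT=\beta+\min\Big\{\frac{z-y}{ky},\ \frac{z-\alpha y}{D(z)}\Big\}.
\end{equation}
Let $e=1-s_i$ and $\sigma=(e(z)-e(y))/(z-y)$. As $b_i\le y<z$, we have
$\sigma\ge\lambda_i$, so all slopes of $e$ have absolute value at most $k\sigma$.
Convexity gives $e(y)\le\sigma(y-b_i)$. Therefore $e(z)\le\sigma z$ and
\[
-g_i=\beta+\sigma(z-y)-\beta e(y)\ge\beta+\sigma(z-\alpha y+\beta b_i).
\]
If $e(1)=1$, then $1\le\sigma z+k\sigma(1-z)=\sigma D(z)$, which proves
\eqref{e:left}. Otherwise $e(0)=1$, so $1\le k\sigma b_i$ and $0<b_i\le y$. Then
\[
\sigma(z-\alpha y+\beta b_i)\ge\frac{z-\alpha y}{kb_i}+\frac\beta k\ge\frac{z-y}{ky},
\]
which again proves \eqref{e:left}.

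If $z$ is admissible, then $T\ge1/\theta(y)$, and so
$\sum_ig_i\le B\,(r(y)-T\ell(y))\le0$.

It remains to treat $K=1$ and $z<\frac12$. Put $w=z-\alpha y$. Here
\eqref{e:left} reads $-g_i\ge\beta+w$. An agent with $a_i>y$ has slopes $\pm1/M$,
where $M=\max\{a_i,1-a_i\}\ge\frac12$, and has $s_i(y)=1-(a_i-y)/M\ge y/M$. Hence
$g_i\le(z-y)/M-\beta y/M\le2w$. Since $2w/(\beta+w)$ increases with $z$, it is at
most $1/T_2(y,\frac12)\le\theta(y)$. Thus
$\sum_ig_i\le(\beta+w)(\theta(y)r(y)-\ell(y))\le0$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:lower}.}
\begin{proof}
Since \eqref{e:C} fails, there are a point $y_0$, admissible $z_0$ and $z_0'$, and
indices $j,j'$ such that $T=T_j(y_0,z_0)$ and $T'=T_{j'}(1-y_0,z_0')$ satisfy
$TT'<1$. If $k=1$, we take $j=j'=2$. Admissibility implies that $c=\alpha y_0$ lies
in $(\beta,1)$.

If $K\ge3$, then $z_0,z_0'>\frac14$. Indeed, $z_0\le\frac14$ would give
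$T\ge\beta/(1-4c)$. Also $T'\ge\beta/(c-\beta)$. Since $\beta\ge\frac18$,
\[
(1-4c)(c-\beta)\le(1-4\beta)^2/16\le\beta^2,
\]
so $TT'\ge1$, a contradiction. The argument for $z_0'$ is symmetric. Thus
$z_0,z_0'\ge\frac1{k+1}$ whenever $K\ne2$.

Choose positive integers $r,\ell$ with $T<r/\ell<1/T'$. Take $\ell$ agents with all
locations at $0$ and $r$ agents with all locations at $1$. Every agent has two
locations if $K=2$, and $k$ locations otherwise. Let $y$ be the output of a
deterministic strategy-proof mechanism. By reflection, assume $y\le y_0$.

We claim that there are an index $h$ and a point $z$ admissible for $y$ such that
$T_h(y,z)\le T$, with $z\ge\frac1{k+1}$ if $K\ne2$, and with $h=2$ if $k=1$.
If $j=2$, take $h=2$ and $z=z_0$. If $j=1$, put $u=y_0/z_0$. When
$y/u\ge\frac1{k+1}$, take $h=1$ and $z=y/u$. Otherwise take $h=2$ and
$z=\frac1{k+1}$. Then $y/z<u$, and
\[
T_2(y,z)\le\frac\beta{1-\alpha u}+\frac1{k^2+1}
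\le\frac\beta{1-\alpha u}+\frac{1-u}{ku(1-\alpha u)}=T.
\]
This proves the claim.

Replace the agents at $1$, one at a time, by $\langle z,1\rangle$, or by $(z,1)$ if
$K=2$. Their new satisfaction is $t/z$ for $t\le z$; for $K\ne2$ this follows from
\eqref{e:type1} and $kz\ge1-z$. By Lemma~\ref{l:inv}(c), the output stays at $y$.

If $k\ge3$, also replace the agents at $0$, one at a time. Use $\langle y,1\rangle$
if $h=1$, and $\langle0,z\rangle$ if $h=2$. By Lemma~\ref{l:inv}(a) and (b), the
output stays at $y$. If $k=1$, leave these agents unchanged; their satisfaction
$1-t$ already has the form \eqref{e:type0}.

Put $B=1-\alpha y/z>0$. Each of the $r$ agents has $s(z)-\alpha s(y)=B$. By
\eqref{e:type0} and \eqref{e:type1}, each of the $\ell$ agents has
$\alpha s(y)-s(z)\le BT_h(y,z)$. Therefore
$SS(z)-\alpha SS(y)\ge B(r-\ell T)>0$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:values}.}
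\begin{proof}
By Theorems~\ref{t:upper} and~\ref{t:lower}, it suffices to find the least $\alpha$
satisfying \eqref{e:C}, where $\alpha\ge\frac87$ if $K\ge3$. The condition says that
\begin{equation}\label{e:prod}
T_j(y,z)\,T_{j'}(1-y,z')\ge1
\end{equation}
for all $y$, all $j,j'$, and all admissible $z,z'$. For such choices, $c=\alpha y$
and $c'=\alpha-c$ both lie in $(\beta,1)$.

\smallskip\noindent\emph{Case 1: $K\le2$.}
Only $T_2$ matters. Put $w=z-c$, $w'=z'-c'$, $q=\sqrt{zz'}$ and $v=z+z'-1$. Then
$w+w'=v-\beta>0$. The function $\log(1+\beta/w)$ is convex, so the product in
\eqref{e:prod} satisfies
\[
zz'\Big(1+\frac\beta w\Big)\Big(1+\frac\beta{w'}\Big)\ge
q^2\Big(\frac{v+\beta}{v-\beta}\Big)^2,
\]
with equality if $w=w'$. The right side is at least $1$ if and only if
$\beta\ge v\frac{1-q}{1+q}$.

From $(1-z)(1-z')\ge0$ we get $v\le q^2$. The function $H(q)=q^2\frac{1-q}{1+q}$ has
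logarithmic derivative $\frac{2(1-q-q^2)}{q(1-q^2)}$. So it increases up to
$q_2=\frac{\sqrt5-1}2$ and decreases afterwards. Hence for $K=2$,
condition~\eqref{e:C} holds with $\beta=H(q_2)=\frac{5\sqrt5-11}2$.

For $K=1$, put $q_1=1/\sqrt2$, so that $H(q_1)=\frac32-\sqrt2$. If $q\ge q_1$, then
$v\frac{1-q}{1+q}\le H(q)\le H(q_1)$. If $q<q_1$, we use $(2z-1)(2z'-1)\ge0$, which
gives $v\le2q^2-\frac12$. On $(\frac12,q_1)$, the function
$(2q^2-\frac12)\frac{1-q}{1+q}$ has logarithmic derivative
\[
\frac{4q}{2q^2-\frac12}-\frac2{1-q^2}\ge8q-4>0,
\]
and its value at $q_1$ is $H(q_1)$. So \eqref{e:C} holds with $\beta=H(q_1)$.

Conversely, let $0<\beta<H(q_K)$. Take $z=1$ and $z'=q_K^2$, so that
$v=q_K^2>\beta$. Choose $y$ with $\alpha y=1-\frac{v-\beta}2$. Then $w=w'>0$ and
\eqref{e:prod} fails. Hence $\rho_K=1+H(q_K)$.

\smallskip\noindent\emph{Case 2: $K\ge5$.}
Put $\varepsilon=1/k\le\frac15$. For $\frac87\le\alpha<\frac{4-2\varepsilon}3$, we have
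\[
T_1(\tfrac12,1)=\frac{\beta+\varepsilon}{1-\alpha/2}<1,
\]
so \eqref{e:prod} fails. Now let $\alpha=\frac{4-2\varepsilon}3$. Then
$\beta\ge\frac15\ge\varepsilon$, and
\[
m:=\beta+\varepsilon=1-\frac\alpha2=\frac\alpha2-\beta\in\Big[\frac13,\frac25\Big].
\]
We have $T_1(y,z)=F(y/z)$, where
$F(u)=(\beta-\varepsilon+\varepsilon/u)/(1-\alpha u)$. By the Cauchy--Schwarz
inequality,
\[
T_2(y,z)=\frac\beta{1-c/z}+\frac{\varepsilon c}{c/z-(1-\varepsilon)c}
\ge G(c):=\frac{(\sqrt\beta+\sqrt{\varepsilon c})^2}{1-(1-\varepsilon)c}.
\]
The function $G$ is increasing on $(0,1)$. We check \eqref{e:prod} for the three
possible pairs of indices.

\smallskip\noindent\emph{The pair $(1,1)$.}
Since $\beta\ge\varepsilon$, the function $\log F$ is convex on $(0,1/\alpha)$. Also
$F(\frac12)=1$ and $(\log F)'(\frac12)=(\alpha-4\varepsilon)/m>0$. The numbers
$u=y/z$ and $u'=(1-y)/z'$ satisfy $u+u'\ge1$. So
$F(u)F(u')\ge F(\frac{u+u'}2)^2\ge1$.

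\smallskip\noindent\emph{The pair $(2,2)$.}
From $(1-c)(1-c')\ge0$ we get $cc'\ge\beta$, and hence
$\sqrt c+\sqrt{c'}\ge1+\sqrt\beta$. Therefore
\[
(\sqrt\beta+\sqrt{\varepsilon c})(\sqrt\beta+\sqrt{\varepsilon c'})
\ge\beta+\varepsilon(1+2\sqrt\beta)\ge\beta+\tfrac53\varepsilon.
\]
The geometric mean of the denominators of $G(c)$ and $G(c')$ is at most
$1-(1-\varepsilon)\frac\alpha2=\beta+\varepsilon(1+\frac\alpha2)\le\beta+\frac53\varepsilon$.
Thus $G(c)G(c')\ge1$.

\smallskip\noindent\emph{The pair $(1,2)$.}
Put $u=y/z$ and $x=\alpha(1-u)\in(\beta,c']$. As $G$ is increasing, it suffices to
show $F(u)G(x)\ge1$. Write $x=\frac\alpha2-t$, so that $|t|<m$. Then
$1-\alpha u=m-t$ and $1-(1-\varepsilon)x=m+t+\varepsilon x$. We must prove
\begin{equation}\label{e:mixed}
UV\ge(m-t)(m+t+\varepsilon x)=m^2-t^2+\varepsilon x(m-t),
\end{equation}
where $U$ and $V$ are the numerators of $F(u)$ and $G(x)$. Using
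$\beta\ge\varepsilon$, we have
\[
U=m-\frac{4\varepsilon t}{\alpha+2t},\qquad
V\ge m+\varepsilon x+\varepsilon(2\sqrt x-1).
\]

If $t\le0$, then $U\ge m+4\varepsilon|t|/\alpha$ and $V\ge m+\varepsilon x$. Since
$4m/\alpha\ge1>x$, we get $UV\ge m^2+\varepsilon x(m+|t|)$, which gives
\eqref{e:mixed}.

If $t>0$, then $t<\frac25$. Put $\eta=2t+\frac19$ and $\gamma=\frac12-\frac53t$. As
$\alpha\ge\frac65$,
\[
\frac{4t}{\alpha+2t}\le\frac{4t}{\frac65+2t}\le\eta,\qquad
2\sqrt x-1\ge2\sqrt{\tfrac35-t}-1\ge\gamma.
\]
The bound by $\eta$ amounts to $4t^2-\frac{62}{45}t+\frac2{15}\ge0$, and this
quadratic has negative discriminant. The bound by $\gamma$ holds at $t=0$ and
$t=\frac25$, and hence in between by concavity. Thus $U\ge m-\varepsilon\eta>0$ and
$V\ge m+\varepsilon(x+\gamma)>0$. The left side of \eqref{e:mixed} minus the right
side is therefore at least
\[
t^2+\varepsilon\big[m(\gamma-\eta)+xt-\varepsilon\eta(x+\gamma)\big].
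\]
Now $t^2\ge5\varepsilon t^2$, $x\ge\frac35-t$, and
$\varepsilon(x+\gamma)\le\frac15(\frac23+\frac12)<\frac14$. So this is at least
\[
\varepsilon\Big[4t^2+\frac t{10}-\frac1{36}+m\Big(\frac7{18}-\frac{11}3t\Big)\Big].
\]
The bracket is affine in $m$. At $m=\frac13$ and $m=\frac25$ it equals
$4t^2-\frac{101}{90}t+\frac{11}{108}$ and $4t^2-\frac{41}{30}t+\frac{23}{180}$,
respectively. Both quadratics have negative discriminant, which proves
\eqref{e:mixed}.

\smallskip\noindent\emph{Case 3: $K\in\{3,4\}$.}
Condition \eqref{e:C} is the same for both values of $K$. A violation of
\eqref{e:prod} persists under small changes of $\alpha$, so the set of
$\alpha\ge\frac87$ satisfying \eqref{e:C} is closed. It contains $\frac65$ by
Theorem~\ref{t:lower}, since the mechanism for $K=5$ has ratio at most $\frac65$ on
these profiles. It does not contain $\frac87$, since for that value
\[
T_1(\tfrac23,1)\,T_2(\tfrac13,\tfrac35)=\tfrac{13}{10}\cdot\tfrac{50}{69}<1.
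\]
The least element of this set is $\rho_3=\rho_4$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:min}.}
\begin{proof}
Let $a=\max_ia_i$ and $b=\min_ib_i$, and let $y$ be the output. The mechanism
commutes with reflection. If some agent gains from a move to the right, then $a>y$,
and hence $y=\max\{b,\frac12\}$. An agent with $b_i=b$ does not gain from such a
move, so she is outside any coalition that does. After a misreport by that
coalition, two of the three numbers are still at most $y$. This proves group
strategy-proofness.

For the ratio, suppose $MS(z)>MS(y)$, and assume $z>y$ by reflection. An agent $i$
with $s_i(y)=MS(y)$ gains from the move to $z$. So $a_i>y$ and
$y=\max\{b,\frac12\}$. Proposition~\ref{p:shape}(i) gives $s_i(y)\ge\frac yzMS(z)$
and $s_i(y)\ge y/a_i\ge\frac12$. Thus $\mu=MS(z)/MS(y)$ satisfies $\mu\le z/y$ and
$\mu\le2MS(z)$.

Let $j$ be an agent with $b_j=b$. By Proposition~\ref{p:shape}(ii), we have
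$1\le k\lambda_j\max\{b,1-b\}$ and $1-s_j(z)\ge\lambda_j(z-b)$. Hence
\[
1-MS(z)\ge\frac{z-b}{k\max\{b,1-b\}}\ge\frac{z-y}{ky}\ge\frac{\mu-1}k.
\]
The middle step is an equality if $b\ge\frac12$. For $b<\frac12$, it holds because
$\frac{z-b}{1-b}$ is nonincreasing in $b$. It follows that
$\mu\le2-2(\mu-1)/k$, that is, $\mu\le\frac{2k+2}{k+2}$.

For the lower bound, put $\mu=\frac{2k+2}{k+2}$. Take two agents with $k$ locations
each, all at $0$ and all at $1$, respectively. By reflection, assume that a
deterministic strategy-proof mechanism outputs $y\le\frac12$. If $y=0$, its ratio is
unbounded. Otherwise replace the first agent by $\langle y,1\rangle$. By
Lemma~\ref{l:inv}(a) the output stays at $y$, and $MS(y)=y$. At $z=\mu y<1$, the
second agent has satisfaction $\mu y$. By \eqref{e:type1}, the first has
satisfaction at least $1-(\mu-1)/k=\mu/2\ge\mu y$. So the ratio is at least $\mu$.
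\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:rand}.}
\begin{proof}
Each vote chooses between two fixed lotteries by a quota, so it is strategy-proof in
expectation. The same holds for a fixed mixture of the votes with
Mechanism~\ref{m:up}.

Let $y$ be the output of Mechanism~\ref{m:up}, let $z$ be optimal, and put $W=SS/n$
and $\tau=\frac8{33}$. If $W(y)\ge(1-\tau)W(z)$, the ratio is at most
$\frac{125}{124}\cdot\frac{33}{25}<1.331$. So assume $W(y)<(1-\tau)W(z)$. As in the
proof of Theorem~\ref{t:main}, we may assume $z>y$. Put $u=y/z$ and $v=1-u$. By
\eqref{e:up},
\[
(v-\tau)W(z)>v(1-y)\ge v^2\ge4\tau(v-\tau).
\]
Here $v^2>0$, so $v>\tau$ and $W(z)>\frac{32}{33}$. Since $W(z)\le1$, the first
inequality also gives $vy>\tau$, that is, $zu(1-u)>\tau$. Consequently
\[
z>\tfrac{32}{33},\qquad \tfrac25<u<\tfrac35,\qquad \tfrac8{33}<y<\tfrac35.
\]
In particular, $s_i(\frac{19}{20})\ge\frac{19}{20}s_i(z)$ for every agent. We show
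that both votes favor the right.

Consider an agent who strictly prefers $P_L$ to $\frac{19}{20}$. Her satisfaction is
not constant, so $s_i(0)+s_i(1)\le1$, and $s_i(\frac{19}{20})<\frac45+\frac1{10}$.
By Proposition~\ref{p:shape}(i), this forces $a_i<\frac{19}{20}$. Hence
$s_i(z)\le s_i(\frac{19}{20})<\frac9{10}$. The fraction of such agents is at most
$10(1-W(z))<\frac{10}{33}<\frac13$. So the left vote outputs $\frac{19}{20}$, with
average satisfaction at least $\frac{19}{20}W(z)$.

Next, suppose that fewer than $n/3$ agents strictly prefer $P_R$ to $\frac1{20}$.
Every other agent has $s_i(\frac1{20})\ge\frac45s_i(\frac{19}{20})$. As
$\frac1{20}<y<\frac{19}{20}$, concavity gives
$s_i(y)\ge\frac45s_i(\frac{19}{20})\ge\frac{19}{25}s_i(z)$. Thus the difference
$s_i(z)-s_i(y)$ is at most $\frac6{25}$ for these agents. For all agents it is at
most $1-u$, and it can be positive only for the at most $ny\le nu$ agents with
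$a_i>y$. Therefore
\[
W(z)-W(y)\le\frac6{25}u+\frac13\Big(1-u-\frac6{25}\Big)=\frac{19-7u}{75}<0.216.
\]
This contradicts $W(z)-W(y)>\frac8{33}\cdot\frac{32}{33}>0.235$. So the right vote
outputs $P_R$, with expected average satisfaction at least $\frac{19}{25}W(z)$.

By Theorem~\ref{t:main}, the expected average satisfaction of
Mechanism~\ref{m:rand} is at least
\[
\Big[\frac{124}{125}\cdot\frac34+\frac1{250}\Big(\frac{19}{20}+\frac{19}{25}\Big)\Big]W(z)
=0.75084\,W(z),
\]
and $1/0.75084<1.332$. \qed
\end{proof}

\end{document}
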